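# Doubly uniform law of large numbers with discontinuous expectations: an exact criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hattori proved a complete law of large numbers, uniform in both end points, for independent random monotone functions of a time interval with Hölder continuous expectations. We determine how far continuity can be relaxed when the average has a fixed expectation and moments of some order $q>2$ are bounded. Suprema are taken over countable sets of intervals, which is no restriction for outer continuous functions. The expectation defines a metric on intervals. The law holds for all such arrays if and only if this metric is totally bounded and the edges of the jumps satisfy a condition of travelling salesman type. For every other expectation we construct a bounded i.i.d. counterexample. In particular, Lipschitz continuity on both sides of a jump is sufficient, while Hölder continuity of order $r<1$ is not. The same travelling salesman condition characterizes the metric spaces on which every bounded $L^1$-Lipschitz process obeys the uniform law over countable sets.

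MSC: Primary 60F15; Secondary 60G55, 60G60.

## 1. Introduction.

Fix $T>0$, and regard a point of $\Delta=\{(t_1,t_2)\mid 0\le t_1\le t_2\le T\}$ as the window $[t_1,t_2]$. As in Hattori [5], $\mathcal D$ consists of the functions $z:\Delta\to[0,\infty)$ that are non-decreasing under inclusion of windows and vanish when $t_1=t_2$. A $\mathcal D$ valued random variable is a process with sample functions in $\mathcal D$. Given an array $Z^{(N)}_i$, $1\le i\le N$, of such variables, independent within each row, put
$$Y^{(N)}=\frac1N\sum_{i=1}^N Z^{(N)}_i,\qquad \|z\|_S=\sup_{x\in S}|z(x)|.$$
By [5, Theorem 1], $\|Y^{(N)}-\mathrm EY^{(N)}\|_\Delta$ converges completely to $0$ if the $q$-th moments are bounded, the expectations are uniformly Hölder continuous of order $r$, and $(q^2-2q-2)r>2$. There the sample functions may jump, but the expectations may not. We ask which expectations $m\in\mathcal D$ guarantee the law. The answer requires three definitions.

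*The metric.* Order the square $L=[0,T]^2$ coordinatewise, with least element $\bot$ and greatest element $\top$. Embed $\Delta$ in $L$ by $(t_1,t_2)\mapsto(T-t_1,t_2)$, and extend members of $\mathcal D$ by $0$. They become non-decreasing on $L$. A *zigzag* is a finite sequence $x^0,\dots,x^n$ in $L$ with consecutive terms comparable. Its *cost* is $\sum_j|m(x^j)-m(x^{j-1})|$. Let $\rho(x,y)$ be the infimum of the costs of zigzags from $x$ to $y$. Then $\rho(x,y)\ge|m(x)-m(y)|$, with equality for comparable points. Let $X$ be the metric space obtained from $(L,\rho)$ by identifying points at distance $0$ and completing. The function $m$ extends continuously to $X$.

*The edges of the jumps.* Let $G^+(\epsilon,\eta)$ be the set of $x\in L$ such that no $y\ge x$ satisfies $\eta<|m(y)-m(x)|<\epsilon$. Define $G^-(\epsilon,\eta)$ in the same way with $y\le x$. Taking closures in $X$, put
$$J^\pm_\epsilon=\bigcap_{\eta>0}\overline{G^\pm(\epsilon,\eta)}.$$

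*Networks.* A *line* in a metric space is a finite sequence $\gamma$ of points. Its length $\ell(\gamma)$ is the sum of the consecutive distances. A *ride* is a move between any two points of one line. For $p\ge1$, a *$(k,p,C)$-network* for a finite set $B$ is a finite family of lines in $B$ such that $\sum_\gamma\ell(\gamma)^p\le C$ and any two points of $B$ are linked by at most $k$ rides. A metric space is *summably connected* if there is one triple $(k,p,C)$ for which all its finite subsets have networks. Rectifiable curves are examples.

**Theorem 1.** *For $m\in\mathcal D$ the following are equivalent.*

*(a) $X$ is compact, and $J^+_\epsilon$ and $J^-_\epsilon$ are summably connected for every $\epsilon>0$.*

*(b) For every array with $\mathrm EY^{(N)}=m$ for all $N$ and $\sup_{N,i}\mathrm E[Z_i^{(N)}(0,T)^q]<\infty$ for some $q>2$, every countable $S\subset\Delta$, and every $\delta>0$,*
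$$\sum_N\mathrm P[\,\|Y^{(N)}-m\|_S>\delta\,]<\infty .$$

*(c) For every i.i.d. $\mathcal D$ valued sequence with expectation $m$ and every countable $S\subset\Delta$, the averages satisfy $\|Y^{(N)}-m\|_S\to0$ a.s.*

*If (a) fails, there are a bounded i.i.d. $\mathcal D$ valued sequence with expectation $m$, a countable $S\subset\Delta$, and $c>0$ such that $\liminf_N\|Y^{(N)}-m\|_S\ge c$ a.s.* ◇

We call $m$ *good* if these conditions hold.

Say that $z\in\mathcal D$ is *outer continuous* if $z(t_1,t_2)=\lim_{h\downarrow0}z((t_1-h)\vee0,(t_2+h)\wedge T)$ whenever $t_1<t_2$. When $m$ and the sample functions have this property, the supremum over $S_0=\Delta\cap(T\mathbb Q)^2$ equals that over $\Delta$. If $m$ is outer continuous, the same limit turns the counterexample into an outer continuous modification. So within this class Theorem 1 is a criterion for uniformity over all of $\Delta$. Some such convention is needed, as the remark at the end of §4 shows.

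For expectations depending only on the length of the window, the criterion is explicit.

**Corollary 2.** *Let $m(t_1,t_2)=g(t_2-t_1)$, where $g$ is non-decreasing and right continuous with $g(0)=0$. Then $m$ is good if and only if*
$$\operatorname*{ess\,liminf}_{v\uparrow u}g'(v)<\infty\quad\text{and}\quad\operatorname*{ess\,liminf}_{v\downarrow u}g'(v)<\infty \tag{1}$$
*at every discontinuity point $u\in(0,T)$ of $g$.* ◇

For instance, let $0<u<T$ and $0<r\le1$. Both $g(v)=1_{v\ge u}$ and $g(v)=((v-u)^+)^r$ give good expectations, but their sum does so only for $r=1$. The Hölder hypothesis of [5] therefore cannot be weakened to piecewise Hölder continuity of any order below $1$, even for bounded variables and a single jump. Lipschitz continuity on both sides of an arbitrary monotone curve does suffice (Proposition 11).

Our method also gives a result in which no order appears. A bar denotes an average over $i=1,\dots,N$.

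**Theorem 3.** *Let $(A,\rho)$ be a metric space, and consider i.i.d. copies $W_i$ of a $[0,1]$ valued process $W$ on $A$ with $\mathrm E|W(x)-W(y)|\le\rho(x,y)$. If $A$ is summably connected, then $\|\overline W-\mathrm EW\|_S\to0$ a.s. for every such $W$ and every countable $S\subset A$. Otherwise there are such a $W$, with values in $\{0,1\}$, and a countable $S$ for which $\|\overline W-\mathrm EW\|_S\ge1/2$ for all $N$, a.s.* ◇

For continuous $m$, statement (c) follows from the Blum–DeHardt bracketing theorem [8, Theorem 2.4.1], so the content of Theorem 1 lies in the jumps. Failures of the uniform law for hitting functionals of random closed sets go back to Molchanov [6]. Talagrand [7] characterized the uniform law for a given distribution by a shattering property. That criterion uses the whole distribution, whereas here only the expectation is given.

The closest results known to us concern $\{0,1\}$ valued sequences. For independent coordinates with means $\eta_n\le1/2$, Cohen and Kontorovich [3] show that the uniform law holds exactly when $\sum\eta_n^p<\infty$ for some $p$. For dependent coordinates, Blanchard, Cohen and Kontorovich [2] show that total boundedness in $L^1$ is necessary, that integrability of the covering numbers is sufficient, and that covering numbers can give essentially nothing more. The positive half of Theorem 3 is a variant of their Theorem 5, from which we take the idea of using boundedly many rare events. What is new is the converse, which gives a counterexample on *every* metric space that is not summably connected, and its realization by monotone functions with a prescribed expectation. We do not characterize individual distributions. By [2, Theorem 2], the metric alone cannot do that.

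## 2. Networks and towers in metric spaces.

This section identifies the two obstructions to summable connectedness and proves Theorem 3.

Subsets of a summably connected set are summably connected. So are finite unions of such sets: each set is bounded, the exponents can be raised to a common value, and one extra line links the pieces.

Write $d(P)$ for the diameter of $P$. A set is *$\delta$-separated* if its mutual distances are at least $\delta$. The *$t$-classes* of a finite set are the classes of the equivalence relation generated by $\rho<t$. If $n(t)$ is their number, Kruskal's algorithm shows that a minimal spanning tree has length
$$\tau=\int_0^\infty(n(t)-1)\,dt. \tag{2}$$
Walking around this tree gives a line of length at most $2\tau$ that visits each point once.

Let $K>0$. A *$K$-tower of height $0$* is a single point. A *$K$-tower of height $h+1$* is a finite set $P$ with $d(P)<1$, partitioned into $K$-towers $P_1,\dots,P_n$ of height $h$ (its *children*), with *marked points* $a_i\in P_i$, such that
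$$\rho(P_i,P_j)>d(P_i)+d(P_j)\ \ (i\ne j),\qquad \sum_i d(P_i)<1,\qquad \tau(a_1,\dots,a_n)>K. \tag{3}$$
The *nodes* of a tower are the tower itself and all its descendants. The first inequality in (3) is inherited by any two distinct nodes of equal height.

**Proposition 4.** *If a metric space $A$ is not summably connected, then at least one of the following holds.*

*(I) For every $p$ there are arbitrarily small $\delta>0$ such that $A$ contains a $\delta$-separated set with at least $\delta^{-p}$ points.*

*(II) $A$ contains a $K$-tower of height $h$ for all $K$ and $h$.* ◇

The proof uses a way of shortening lines.

**Lemma 5.** *Suppose that $B$ has a $(k,p,C)$-network, and let $\eta>0$. There are a set $H\subset B$ with $\#H\le1+2C\eta^{-p}$, and a finite family of lines in $B$ of length at most $\eta$ with $\sum\ell^p\le2C$, such that every point of $B$ reaches $H$ in at most $k$ rides.* ◇

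*Proof.* Keep the lines of length at most $\eta$. Cut each line of length $\ell>\eta$ greedily into maximal consecutive blocks of length at most $\eta$. Each block but the last has length greater than $\eta$ when the following step is included. So there are at most $1+\ell/\eta\le2(\ell/\eta)^p$ blocks. Let $H$ consist of the first points of all blocks and one base point. Both bounds follow.

From any point, follow the original rides towards the base point. On first boarding a long line, ride to the first point of the current block and stop. □

*Proof of Proposition 4.* Suppose that (I) and (II) both fail. There are $p\ge1$ and $0<R\le2^{-p-3}$ such that $\delta$-separated sets have at most $\delta^{-p}$ points for $\delta\le R$. Thus $A$ is totally bounded. By the remark on finite unions, it is enough to prove that $A$ is summably connected when $d(A)\le R^{p+1}$.

If points $x_i$ and radii $0<r_i\le R$ satisfy $\rho(x_i,x_j)\ge r_i\wedge r_j$ for $i\ne j$, then grouping the radii dyadically gives
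$$\sum_i r_i^{p+1}\le\sum_{n\ge0}(2^{-n-1}R)^{-p}(2^{-n}R)^{p+1}=2^{p+1}R\le\tfrac14. \tag{4}$$

Fix $K$. We prove by induction on $h\ge1$ that the finite sets $B\subset A$ containing no $K$-tower of height $h$ have networks with constants independent of $B$. Since (II) fails, this will finish the proof. For $h=1$ we have $\tau(B)\le K$, and one line suffices.

Suppose that the claim holds for $h$ with constants $(k,\alpha,C)$. Let $B$ contain a tower of height $h$ but none of height $h+1$. For $x\in B$, let $s(x)>0$ be the least radius of a closed ball of $B$ about $x$ that contains a tower of height $h$. Put $r(x)=s(x)^{1/(p+1)}$. Then $r(x)\le R$ and $s(x)\le r(x)/16$.

*A main line.* Go through $B$ in increasing order of $r$, keeping $x$ if its distance from all previously kept points exceeds $r(x)$. The kept points $x_i$ satisfy $\rho(x_i,x_j)>r(x_i)\vee r(x_j)$, and each $x\in B$ is within $r(x)$ of one of them. By (4), $\sum s(x_i)\le1/4$.

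Choose a tower $P_i$ of height $h$ in the ball of radius $s(x_i)$ about $x_i$, and a point $a_i\in P_i$. The first two conditions in (3) hold, so the third fails. Hence a line of length at most $2K$ visits each $a_i$ once. Replacing $a_i$ by $x_i$, we get a line $\gamma_0$ of length at most $2K+1$ through all the $x_i$.

*Local networks.* Cover $B$ by closed balls $B_j$ of $B$, with centres $y_j$ and radii $t_j=s(y_j)/2$, choosing each centre outside the earlier balls. By (4), $\sum t_j^{p+1}\le1/4$. Each $B_j$ contains no tower of height $h$, so it has a $(k,\alpha,C)$-network.

Apply Lemma 5 to $B_j$ with $\eta=t_j$, obtaining short lines and a set $H_j$. Join each point of $H_j$, by a two-point line, to a point of $\gamma_0$ within $r(y_j)$ of $y_j$. These lines have length at most $2r(y_j)=2(2t_j)^{1/(p+1)}$. With $\beta=(p+1)(\alpha+p+1)$, the sum of $\ell^\beta$ over all lines belonging to $j$ is at most
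$$2C\,t_j^{\beta-\alpha}+(1+2C)\,t_j^{-\alpha}\,2^\beta(2t_j)^{\alpha+p+1}\le C't_j^{p+1},$$
where $C'$ depends only on $p,\alpha,C$. Together with $\gamma_0$, these lines form a $(2k+3,\beta,C'+(2K+1)^\beta)$-network for $B$. □

Networks yield exponential bounds.

**Proposition 6.** *Let $B$ have a $(k,p,C)$-network. Let $W_1,\dots,W_N$ be independent $[0,1]$ valued processes on $B$ with $\frac1N\sum_i\mathrm E|W_i(x)-W_i(y)|\le\rho(x,y)$. For every $\delta>0$,*
$$\mathrm P[\,\|\overline W-\mathrm E\overline W\|_B>\delta\,]\le C_1e^{-c_1N},$$
*where $C_1,c_1>0$ depend only on $k,p,C,\delta$.* ◇

*Proof.* Put $\theta=\delta/(2k+1)$ and apply Lemma 5 with $\eta=\theta/(2e)$. We may assume $N\theta\ge p$.

On a line of length $\ell\le\eta$, the oscillations of the $W_i$ are independent, lie in $[0,1]$, and have average expectation at most $\ell$. By Chernoff's bound, their average exceeds $\theta$ with probability at most
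$$(e\ell/\theta)^{N\theta}\le2^{-N\theta}(\ell/\eta)^p.$$
The sum of these bounds over all lines is at most $2C\eta^{-p}2^{-N\theta}$. By Hoeffding's inequality, $\|\overline W-\mathrm E\overline W\|_H>\theta$ has probability at most $2\,\#H\,e^{-2N\theta^2}$.

Outside these events, each ride changes $\overline W-\mathrm E\overline W$ by at most $\theta+\eta\le2\theta$. The supremum over $B$ is then at most $(2k+1)\theta$. □

For the converse we use Poisson coverings. A *weighted family* is a family of sets $U$ indexed by a $\sigma$-finite measure space with measure $\nu$, such that each event $\{x\in U\}$ is measurable. Sums of families are formed on the disjoint union of their index spaces. The *Poisson union* $O$ is the union of the sets selected by a Poisson process of intensity $\nu$. Thus $\mathrm P[x\notin O]=e^{-\nu(x\in U)}$.

**Lemma 7.** *Put $K_N=N2^{N(N+1)}$. Suppose that for each $N\ge1$ a weighted family $\nu_N$ and a finite set $B_N$ satisfy one of the following.*

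*(i) For some $\alpha\in(0,1]$ with $\alpha^N\#B_N\ge K_N$, we have $\nu_N(U\cap B_N=\{a\})\ge\alpha$ for all $a\in B_N$.*

*(ii) $B_N$ is a tower of height $N$, and $\nu_N(U\text{ contains a child of }P)\ge K_N$ for every node $P$ of positive height.*

*Let $O_1,O_2,\dots$ be independent Poisson unions for $\nu=\sum_N2^{-N}\nu_N$. Then a.s., for every $N$, the set $O_1\cap\dots\cap O_N$ meets $S=\bigcup_nB_n$.* ◇

*Proof.* The events in question decrease in $N$. It is therefore enough to show that their probabilities tend to $1$.

In case (i), consider for each $a\in B_N$ the event that each of the first $N$ Poisson processes selects a set with $U\cap B_N=\{a\}$. These events are independent, and each has probability at least $(2^{-N-1}\alpha)^N$. All of them fail with probability at most $e^{-N}$.

In case (ii), choose a child of $B_N$ contained in $O_1$, then a child of that node contained in $O_2$, and so on. By independence, each step fails with conditional probability at most $\exp(-2^{-N}K_N)\le e^{-N}$. With probability at least $1-Ne^{-N}$ we reach a common point. □

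*Proof of Theorem 3.* The first assertion follows from Proposition 6, applied to finite sets increasing to $S$, and the Borel–Cantelli lemma.

For the second we use the moats of spanning tree duality (see [4]). Given a finite $B\subset A$, take the sets
$$U=\{x\mid\rho(x,\Gamma)<r\},\qquad 0<r<1,\quad\Gamma\text{ a }2r\text{-class of }B,$$
each with weight $dr/2$. For fixed $r$ these sets are disjoint. Moreover, $x\in U$ and $y\notin U$ force $\rho(x,B)<r\le\rho(x,B)+\rho(x,y)$. Hence
$$\nu(x\in U)\le\tfrac12,\qquad \nu(U\text{ contains exactly one of }x,y)\le\rho(x,y). \tag{5}$$

Fix $N$ and apply Proposition 4. In case (I), take a finite $\delta$-separated $B$ with at least $\delta^{-N-1}$ points. For small $\delta$, condition (i) of Lemma 7 holds with $\alpha=\delta/4$.

In case (II), let $B$ be a $K$-tower of height $N$. Let $P$ be a node with children $P_i$, and let $n(t)$ count the $t$-classes of their marked points $a_i$. For $2r\le d(P)$, a $2r$-class of $B$ that meets $P$ lies in $P$. Since $\rho(a_i,a_j)\le2\rho(P_i,P_j)$, at least $n(4r)$ such classes contain some $a_i$. A class containing $a_i$ contains $P_i$ unless $d(P_i)\ge2r$. By (2) and (3), the sets containing a child of $P$ have weight at least
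$$\frac12\int_0^{d(P)/2}\bigl(n(4r)-\#\{i\mid d(P_i)\ge2r\}\bigr)\,dr\ge\frac K8-1.$$
So (ii) holds for large $K$.

The family $\sum2^{-N}\nu_N$ still satisfies (5). Let $W$ be the indicator of its Poisson union. Then $\mathrm E|W(x)-W(y)|\le\rho(x,y)$ and $\mathrm EW\le1/2$. By Lemma 7, a.s. for every $N$ we have $\overline W=1$ somewhere on $S$. □

## 3. Doubly uniform bounds and their failure.

We now prove Theorem 1. The definitions of $\rho$, $X$ and $J^\pm_\epsilon$ make sense for every non-decreasing $m$ on $L$. The reflection $m\mapsto1-m(\top-\cdot)$ exchanges the roles of $J^+_\epsilon$ and $J^-_\epsilon$.

Joining the consecutive terms of a zigzag by segments gives its *curve*. Since $m$ is monotone on each segment, inserting points of the curve does not change the cost. Both halves of the proof use the fact that such curves lie in a plane.

The first proposition takes the place of the finite approximating set in [5, Proposition 3].

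**Proposition 8.** *Suppose that $L$ is partitioned into $M$ sets of $\rho$-diameter less than $\epsilon$, and let $S\subset L$ be finite. To each $x\in S$ one can assign $\xi(x)\in X$, a limit of points $y\ge x$, with $\rho(x,\xi(x))\le5\epsilon$. This can be done so that $\xi(S)$ is the union of a subset of $J_\epsilon^+$ and at most $M$ lines of length at most $\epsilon$.* ◇

*Proof.* First consider the $x\in S$ for which there is $y(x)\ge x$ with $2\epsilon\le m(y(x))-m(x)\le3\epsilon$. Group them according to the cell containing $y(x)$. Among the points $y(x)$ of one group, let $y'$ have the largest first coordinate and $y''$ the largest second coordinate. Join $y'$ to $y''$ by a zigzag of cost less than $\epsilon$.

For $x$ in the group and $w$ on the curve, $|m(w)-m(y(x))|<2\epsilon$. Hence $m(x)<m(w)<m(x)+5\epsilon$, and in particular $w\not\le x$. The points incomparable with $x$ form two disjoint relatively open sets,
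$$\{w_1<x_1,\ w_2>x_2\}\quad\text{and}\quad\{w_1>x_1,\ w_2<x_2\}.$$
The first does not contain $y'$ and the second does not contain $y''$. The curve is connected, so it contains a point $\xi(x)\ge x$. Listed along the curve, the points $\xi(x)$ of the group form a line of length less than $\epsilon$.

For each remaining $x$, let $Q_x=\{y\ge x\mid m(y)<m(x)+2\epsilon\}$. Starting from $y^0=x$, choose $y^n\in Q_x$ with $y^n\ge y^{n-1}$ and
$$m(y^n)\ge\sup\{m(y)\mid y\in Q_x,\ y\ge y^{n-1}\}-1/n.$$
If $y\ge y^n$, then either $y\in Q_x$ and $m(y)-m(y^n)\le1/n$, or $m(y)>m(x)+3\epsilon>m(y^n)+\epsilon$. Thus $y^n\in G^+(\epsilon,1/n)$. The sequence is increasing, hence $\rho$-Cauchy. Its limit $\xi(x)$ lies in $J^+_\epsilon$, within $2\epsilon$ of $x$. □

The counterexamples come from the next statement.

**Proposition 9.** *Let $m:L\to[0,1]$ be non-decreasing, and suppose that (a) fails. There are a countable $S\subset L$, a constant $c>0$, and a uniformly bounded random non-decreasing function $V$ on $L$ with $\mathrm EV=m$, such that*
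$$V(x)=V(y)\quad\text{whenever }x\le y\text{ and }m(x)=m(y), \tag{6}$$
*and i.i.d. copies of $V$ satisfy $\|\overline V-m\|_S\ge c$ for all $N$, a.s.* ◇

The moats of §2 ignore the order and cannot be used here. We replace them by components of superlevel sets of $m+f$, where $f$ is $1$-Lipschitz for $\rho$. Such a sum is always non-decreasing. Selecting components by a Poisson process amounts to placing Poisson marks on a real tree, a device familiar from [1]. The following lemma supplies $f$.

**Lemma 10.** *For distinct points $a_1,\dots,a_n$ of a metric space, listed in any order, there is a $1$-Lipschitz function $f$ on them with $\sum_{j\ge2}|f(a_j)-f(a_{j-1})|\ge\tau(a_1,\dots,a_n)/8$.* ◇

*Proof.* For $a\ne b$, let $u(a,b)\le\rho(a,b)$ be the largest $t$ for which $a$ and $b$ lie in different $t$-classes. At least $n(t)-1$ consecutive pairs lie in different $t$-classes. So (2) gives $\sum_ju(a_{j-1},a_j)\ge\tau$.

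Attach independent random signs $\sigma(k,\Gamma)$ to all pairs of an integer $k$ and a $2^k$-class $\Gamma$. With $2^{k_0}$ larger than the diameter, put
$$f(a)=\frac14\sum_{k\le k_0}2^k\sigma(k,\text{the }2^k\text{-class of }a).$$
Only terms with $2^k\le u(a,b)$ contribute to $f(a)-f(b)$, so $|f(a)-f(b)|\le u(a,b)$. Conditioning on everything except one sign at the largest such $k$ gives $\mathrm E|f(a)-f(b)|\ge u(a,b)/8$. Some choice of signs therefore works. □

*Proof of Proposition 9.* If $X$ is not compact, $L$ contains an infinite $2r$-separated sequence $a_n$ for some $r>0$. With independent random signs $\sigma_n$, put
$$V=m+\sum_n\sigma_n\,(r-\rho(\cdot,a_n))^+.$$
The sum is $1$-Lipschitz, so $V$ is non-decreasing and satisfies (6). Almost surely, for each $N$ there is an $n$ for which the first $N$ copies all have $\sigma_n=1$. So $S=\{a_n\}$ and $c=r$ will do.

Now let $X$ be compact. After a reflection if necessary, some $J^+_\epsilon$ is not summably connected. By the remark on finite unions, it has a subset $A$ with $d(A)<\epsilon/10$ that is not summably connected. Fix $\xi_0\in A$ and put
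$$m_0=m(\xi_0),\qquad Q=\{x\in L\mid m(x)<m_0+\epsilon/2\},\qquad\pi(x)=x_1-x_2.$$

For any $\eta>0$, an arbitrarily small perturbation moves a finite subset of $A$ to a set $B\subset G^+(\epsilon,\eta)$ whose points are at distance less than $\epsilon/10$ from $\xi_0$. For such a $B$ we have $d(B)<\epsilon/5$, and zigzags of cost less than $\epsilon/5$ starting in $B$ stay in $Q$. The definition of $G^+$ also gives
$$m(w)\le m(a)+\eta\quad\text{for }a\in B,\ w\in Q,\ w\ge a. \tag{7}$$

*Step 1. Weighted families.* Let $f:L\to[-1,1]$ be $1$-Lipschitz, and put $F=m+f$. This function is non-decreasing and $2$-Lipschitz, with values in $[-1,2]$. A *component at level $u$* is a class of $Q\cap\{F>u\}$ under connection by zigzags within that set. The curve of such a zigzag also stays in the set, because each of its points lies between two comparable terms.

Let $\nu_F$ be the family of components that meet $B$, at levels $u\in[-1,2]$, each with weight $du$. Index a component by $u$ and its first point in a fixed enumeration of $B$. Measurability holds because the levels at which two given points share a component form an interval.

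Let $x\le y$ be points of $Q$. A component containing $x$ contains $y$. A component containing $y$ but not $x$ has $F(x)\le u<F(y)$. Consequently $\Lambda(x)=\nu_F(x\in U)$ satisfies
$$\Lambda\le3,\qquad0\le\Lambda(y)-\Lambda(x)\le2(m(y)-m(x)). \tag{8}$$
Also, if $m(x)=m(y)$, then $x$ and $y$ belong to exactly the same components.

We next claim that a low point of $B$ separates components:
$$\begin{gathered}\text{if }a\in B,\ \ \pi(x)\le\pi(a)\le\pi(y),\ \ F(a)+2\eta\le u,\\ \text{then no component at level }u\text{ contains both }x\text{ and }y.\end{gathered}\tag{9}$$
Otherwise a connecting curve would contain a point $w\in Q$ with $F(w)>u$ and $\pi(w)=\pi(a)$. Then $w$ is comparable with $a$. Monotonicity when $w\le a$, and (7) when $w\ge a$, give $F(w)\le F(a)+2\eta$. This is a contradiction.

*Step 2. The hypotheses of Lemma 7.* Fix $N$ and apply Proposition 4 to $A$. We shall define $f$ on a finite set, and extend it to $L$ by McShane's theorem followed by truncation to $[-1,1]$.

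In case (I), take a finite $2\delta$-separated set with at least $(2\delta)^{-N-2}$ points, where $\delta\le1$. Perturb it to a $\delta$-separated set as above, with $\eta=\delta/8$. By the pigeonhole principle, a subset $B=\{a_1,a_2,\dots\}$ containing at least a fraction $\delta/5$ of the points has all its values of $m$ in an interval $[b,b+\delta/4]$, with $b\in[0,1]$. Number these points in increasing order of $\pi$.

Put $f(a_j)=\delta$ for even $j$ and $f(a_j)=0$ for odd $j$. By (9), for $b+\delta/2\le u<b+\delta$ the even-numbered points lie in distinct components. Let $B_N$ be the set of these points and $\nu_N=\nu_F$. For small $\delta$, condition (i) holds with $\alpha=\delta/2$.

In case (II), take a $K$-tower of height $N$. Perturb it to a set $B$ as above, with $2\eta\,\#B\le1$. It remains a tower, since the defining inequalities are strict. Fix $h\in\{1,\dots,N\}$. For each node $P$ of height $h$, number its children $P_1,\dots,P_n$ so that $\pi(a_1)\le\dots\le\pi(a_n)$. Lemma 10 gives a function $f_P$ on these marked points, and we may assume $f_P(a_1)=0$. Because $|s+t|+|s-t|\ge2|t|$, we can choose its sign so that
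$$\sum_{j\ge2}|(m+f_P)(a_j)-(m+f_P)(a_{j-1})|\ge K/8.$$
Since $|f_P|\le d(P)$, the separation in (3) shows that the functions $f_P$, over all nodes of height $h$, together form a $1$-Lipschitz function. Extend it to $f$, and put $F=F_h=m+f$. For each such $P$ we have $|F(a_n)-F(a_1)|\le2$, and therefore
$$\sum_{j\ge2}(F(a_j)-F(a_{j-1}))^+\ge K/16-1. \tag{10}$$

Call $j\ge2$ *active at level $u$* if
$$F(a_{j-1})+2\eta\le u<F(a_j)-2d(P_j).$$
For an active $j$, nearly optimal zigzags from $a_j$ to the points of $P_j$ stay in $Q\cap\{F>u\}$. So $P_j$ lies in a single component. If $j<j'$ are both active, their components differ, by (9) with $a=a_{j'-1}$. Integrating the number of active indices over $u$, and using (10), we obtain
$$\nu_{F_h}(U\text{ contains a child of }P)\ge\frac K{16}-1-2\eta n-2\sum_jd(P_j)\ge\frac K{16}-4.$$
Thus (ii) holds with $B_N=B$, $\nu_N=\frac1N\sum_h\nu_{F_h}$, and $K=16(NK_N+4)$.

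*Step 3. Matching the expectation.* Let $O$ be the Poisson union for $\nu=\sum2^{-N}\nu_N$, and let $S=\bigcup B_N$. The function $\Lambda(x)=\nu(x\in U)$ still satisfies (8). Put
$$\psi(x)=0\vee\frac{4(m(x)-m_0)-\epsilon}{\epsilon}\wedge1,\qquad W(x)=1-(1-\psi(x))\,1_{x\notin O}.$$
Here $\psi=0$ on $S$ and $\psi=1$ outside $Q$. Since $O$ is upward closed within $Q$, the function $W$ is non-decreasing on $L$. By Step 1 it satisfies (6).

Its expectation is $1-(1-\psi)e^{-\Lambda}$. For $x\le y$,
$$\mathrm EW(y)-\mathrm EW(x)\le(4/\epsilon+2)(m(y)-m(x)).$$
For $y\in Q$ this follows from (8). For $y\notin Q$ the left side is at most $1-\psi(x)=\psi(y)-\psi(x)$.

With $\kappa=(4/\epsilon+2)^{-1}$, the function $m-\kappa\,\mathrm EW$ is therefore non-decreasing. So
$$V=m+\kappa(W-\mathrm EW)$$
is bounded and non-decreasing, satisfies (6), and has expectation $m$. On $S$ we have $W=1_O$ and $\mathrm EW\le1-e^{-3}$. Lemma 7 gives the conclusion with $c=\kappa e^{-3}$. □

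*Proof of Theorem 1.* Assume (a). Let $Z_1,\dots,Z_N$ be a row of the array in (b), or the first $N$ terms of the sequence in (c). Given $\epsilon>0$, choose $b\ge1$, independent of $N$, such that $R_i=(Z_i(\top)-b)^+$ has $\mathrm ER_i\le\epsilon$ for all $i$. Put $W_i=(Z_i\wedge b)/b$. Then
$$\frac1N\sum_i\mathrm E|W_i(x)-W_i(y)|\le\frac{\rho(x,y)}b. \tag{11}$$
This holds for comparable points by monotonicity, and for all points by summing along zigzags. Hence the $W_i$ extend to $X$ by $L^1$ continuity. They remain independent and still satisfy (11).

Let $S$ be finite, and take $\xi$ from Proposition 8. Since $W_i(x)\le W_i(\xi(x))$ a.s., (11) gives
$$b(\overline W-\mathrm E\overline W)(x)\le b(\overline W-\mathrm E\overline W)(\xi(x))+5\epsilon.$$
Apply Proposition 6 to $\xi(S)\cap J^+_\epsilon$ and to each of the at most $M$ lines. The reflected argument bounds the deviation from below. We obtain
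$$\mathrm P[\,b\|\overline W-\mathrm E\overline W\|_S>6\epsilon\,]\le C_2e^{-c_2N}.$$
The constants do not depend on $S$, so the bound extends to countable $S$.

Since $0\le Z_i-bW_i\le R_i$,
$$\|Y^{(N)}-m\|_S\le b\|\overline W-\mathrm E\overline W\|_S+\overline R+\epsilon.$$
In (b), the Marcinkiewicz–Zygmund inequality gives $\mathrm P[\overline R>2\epsilon]=O(N^{-q/2})$, which is summable. In (c), $\limsup\overline R\le\epsilon$ a.s. As $\epsilon$ is arbitrary, (b) and (c) follow.

Now suppose that (a) fails. After rescaling, $m\le1$. Take $V$ and $S$ from Proposition 9, and put $Z=V-V(\bot)$. By (6), $Z$ vanishes wherever $m$ does. Its restriction to $\Delta$ is thus a bounded $\mathcal D$ valued variable with expectation $m$. Since $\overline V(\bot)\to0$ a.s., we get $\liminf\|Y^{(N)}-m\|_S\ge c$ a.s. Points of $S$ outside $\Delta$ contribute nothing and may be discarded. This proves the last assertion, and shows that (b) and (c) fail. □

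## 4. Examples of expectations with jumps.

For expectations depending only on the length of the window, the counterexamples are simple functionals of Poisson processes.

*Proof of Corollary 2.* Suppose that $g$ jumps at $u\in(0,T)$ and that the first condition in (1) fails. Choose $0<v_1<v_2<\cdots$ tending to $u$, with $g'\ge n$ a.e. on $(v_n,u)$. Let $\Pi_n$ be independent Poisson processes of rate $1$ on $\mathbb R$, and call $[a,a+v_n]$ a *job* when $a\in\Pi_n$. Put $W(t_1,t_2)=1$ if the window contains a job or has length at least $u$, and $W(t_1,t_2)=0$ otherwise. For windows of length $v<u$,
$$\mathrm EW=1-e^{-\lambda(v)},\qquad\lambda(v)=\sum_n(v-v_n)^+.$$
Since $\lambda'\le g'$ a.e. on $(0,u)$, the function $g-\lambda$ is non-decreasing on $[0,u)$, and $\lambda(u)\le g(T)$. With $\kappa=1\wedge(g(u)-g(u-))$, the variable $Z=m+\kappa(W-\mathrm EW)$ is therefore $\mathcal D$ valued.

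The set of $s$ for which $(s,s+u)$ contains a job is open. It is a.s. dense, because $\bigcup\Pi_n$ is dense. Any $N$ copies of this set thus share a point $s\in(0,T-u)$. Some window in $S_0$ slightly smaller than $[s,s+u]$ contains a job from each copy. Hence $\|Y^{(N)}-m\|_{S_0}\ge\kappa e^{-g(T)}$ for all $N$, a.s.

If the second condition in (1) fails, choose $v_n\downarrow u$ in $(u,T)$ with $g'\ge n$ a.e. on $(u,v_n)$. Put $W=0$ if the window is shorter than $u$ or lies in the interior of a job, and $W=1$ otherwise. For lengths $v\ge u$ we have $\mathrm EW=\exp(-\sum_n(v_n-v)^+)\ge e^{-g(T)}$, and $Z$ defined as before is $\mathcal D$ valued. The $s$ for which $[s,s+u]$ lies in the interior of a job form an open, a.s. dense set. A slightly larger window in $S_0$ gives the same lower bound.

Conversely, assume (1). Given $\eta>0$, right continuity provides $0=u_0<\dots<u_n=T$ with $g(u_{j+1}-)-g(u_j)\le\eta$. A window with length in $[u_j,u_{j+1})$ is within $\eta$ of a window of length $u_j$. Two windows of length $u_j$ whose left ends differ by less than $u_{j+1}-u_j$ are within $2\eta$ of each other, through their convex hull. The remaining points of $L$ are $\top$ and points at distance $0$ from $\bot$. So $X$ is compact.

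If $\xi\in J^+_\epsilon$, then $c=m(\xi)$ lies in the closure of the range of $g$, and $g$ omits $(c,c+\epsilon)$. There are finitely many such $c$. Either $c=g(T)$ and $\xi=\top$, or $c=g(u-)$ for a jump point $u\in(0,T]$. In the latter case there is a constant $C$ such that $(T-v)g'(v)\le C$ for some $v<u$ arbitrarily close to $u$. This follows from (1) if $u<T$, and from the integrability of $g'$ if $u=T$.

Slide a window of such a length $v$ in small steps, alternately lengthening and shortening it. In the limit this gives
$$\rho([s,s+v],[s',s'+v])\le2g'(v)|s-s'|.$$
Given $n$ points of $X$ with $m=c$, take $v$ so that also $c-g(v)<1/n$. Each of the points is within $1/n$ of a window of length $v$. Ordering these windows from left to right gives a line through the $n$ points of length at most $2C+2$.

Thus $J^+_\epsilon$ is a finite union of summably connected sets. The same argument with $v\downarrow u$ treats $J^-_\epsilon$, whose points other than $\bot$ and $\top$ have $m=g(u)$ for one of finitely many jump points $u\in(0,T)$. Theorem 1 applies. □

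The positive result for Lipschitz pieces needs no translation invariance.

**Proposition 11.** *Let $m\in\mathcal D$, and let $U\subset L$ be upward closed. If $m$ is Lipschitz, for the Euclidean distance, on $U$ and on $L\setminus U$, then $m$ is good.* ◇

*Proof.* Passing through $x\vee y$ in $U$, or through $x\wedge y$ in $L\setminus U$, gives $\rho(x,y)\le C|x-y|$ on each part. So $X$ is compact.

Let $x\in G^+(\epsilon,\eta)$, with $\eta<\epsilon$ and $\rho(x,\top)>\eta$. Along the segment from $x$ to $\top$, the function $m$ skips the interval $(m(x)+\eta,m(x)+\epsilon)$. It can do so only where the segment enters $U$. Hence $x$ is within $\rho$-distance $\eta$ of points of $L\setminus U$ that are arbitrarily close, in the Euclidean sense, to the relative boundary $\partial U$.

No point of $\partial U$ exceeds another strictly in both coordinates. So a finite subset of $\partial U$, ordered by $x_1-x_2$, has Euclidean length at most $2T$. Letting $\eta\to0$, we see that every finite subset of $J^+_\epsilon\setminus\{\top\}$ forms a line of length at most $2CT+1$. The set $J^-_\epsilon$ is treated by reflection. □

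In the good examples so far, the sets $J^\pm_\epsilon$ have finite length. The next example shows that this is not necessary. It realizes the summability condition of [3] within $\mathcal D$.

**Proposition 12.** *Let $I_1,I_2,\dots$ be disjoint windows of positive length, and let $0<\eta_n\le1/2$. Put $m=0$ on windows containing no $I_n$, $m=\eta_n$ on those containing only $I_n$, and $m=1$ on all others. Then $m$ is good if and only if $\sum\eta_n^p<\infty$ for some $p\ge1$.* ◇

*Proof.* The space $X$ consists of $\bot$, $\top$ and the $I_n$. We have $\rho(\bot,I_n)=\eta_n$ and $\rho(I_n,I_k)=\eta_n+\eta_k$ for $n\ne k$, and every $I_n$ belongs to $J^+_{1/2}$.

If $\sum\eta_n^p<\infty$, then $X$ is compact. Joining each point of a finite subset to its point of least $m$ shows that $X$ is summably connected.

Conversely, in a $(k,p,C)$-network for $I_1,\dots,I_n$ with $n\ge2$, every point lies on a line with at least two distinct points. The length of such a line is at least the sum of $\eta_j$ over its points. Hence $\sum_{j\le n}\eta_j^p\le C$. □

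*Remark.* Without any path regularity, the supremum over all of $\Delta$ can fail to converge even for the good expectation $m=1_{t_2-t_1\ge u}$, $0<u<T$. Let $H\subset\mathbb R$ be a dense $G_\delta$ set of Lebesgue measure zero, and let $\zeta$ be uniform on $[0,1]$. Put $Z=m$, except that $Z(s,s+u)=0$ for $s\in H+\zeta$. Then $Z$ is a $\mathcal D$ valued modification of the deterministic function $m$. Yet Baire's theorem gives $\|Y^{(N)}-m\|_\Delta=1$ for every $N$. This is why Theorem 1 is stated for countable sets.
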